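# Root-n Estimation of Continuous Treatment Effects under Rich Feedback: An Exponential-Family Treatment Rule Can Have One Fixed Effect but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel estimators of the population average partial derivative (APD) usually require an additive fixed effect in the outcome. This paper lets dose–response curves vary freely across units and periods, and lets covariates respond freely to the past. It assumes instead that the dose follows an exponential family with a known smooth statistic, $k$ unit-specific parameters, and a base density that depends on covariates. For a bounded dose, a binary outcome, and covariates that shift the base density richly, the APD is root-$n$ estimable with a known base density if and only if $k=1$. When $k\ge2$, no fixed number of periods suffices. With unit-specific coefficients on the dose and its square, feedback through one binary covariate can leave even the sign of the APD unidentified. When $k=1$, the base density can be unknown and the dose and outcome unbounded. Under a no-unit-root condition and standard moment and rate conditions, a de-biased machine-learning estimator based on two periods is then asymptotically normal.

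## 1 Introduction

Firms, farms and patients respond differently to a given dose of a treatment, and the doses they receive later depend on how they fared earlier. Both facts make average effects hard to estimate in short panels. Klosin and Vilgalys (2022) estimate the population APD in the model $Y_{i,t}=a_i+\gamma_t(D_{i,t},X_{i,t})+\varepsilon_{i,t}$, learning $\gamma_t$ by machine learning. They retain two restrictions. The fixed effect is additive, because in the nonseparable model of Hoderlein and White (2012) differencing recovers an effect only for stayers. The regressors are strictly exogenous, which excludes feedback.

Their de-biasing term suggests a way to drop both restrictions. It is the difference of one function evaluated in two periods, and such a difference also removes an additive fixed effect from the *score of the treatment density*. I therefore move the fixed effects from the outcome equation to the treatment rule. Given everything that precedes it, the dose of unit $i$ in period $j$ has density

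$$
f_{i,j}(d)\ \propto\ h(d,X_{i,j})\exp\{(\eta_i+\lambda_j)\cdot S(d)\},\qquad \eta_i\in\mathbb R^k. \tag{1}
$$

Outcomes need not satisfy separability, time homogeneity or parallel trends. The state $X_{i,j}$ may depend on past doses, past outcomes and the unit's type in any way. The question is which values of $k$, and which panel lengths $T$, permit root-$n$ estimation of the APD. There are three results.

The first is a classification (Theorem 3.1). Take a bounded dose, a binary outcome, a known $h$ that varies richly with the state, and any smooth $S$ whose derivative does not vanish. The APD is root-$n$ estimable if and only if $k=1$, regardless of how many periods follow the period of interest. For $S(d)=(d,d^2)$ identification itself fails, even with a binary state (Theorem 3.2). Without feedback, two later doses would identify the APD in that model.

The second is an estimator for $k=1$ with $h$ unknown (Theorems 2.1 and 2.2). It differences the score forward in time and leaves the outcome in levels. Under a no-unit-root condition, both nuisance functions solve well-posed linear equations. Under moment and product-rate conditions, the estimator is root-$n$ asymptotically normal with $T=2$.

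The third replaces the exponential in (1) by a general positive smooth kernel (Theorem 3.3). In the setting of the classification, root-$n$ estimation at any $T$ requires that the distribution of a *single* dose determine the distribution of the fixed effect.

The closest work is Bonhomme, Dano and Graham (2025). They characterize the moment conditions that are robust to heterogeneous feedback as solutions of a system of integral equations, and they derive efficiency bounds. The backward recursion in Appendix B is a version of their system, and my forward difference is related to their "simple moments." What is added here is a determination of when the system can be solved for the APD, for every $T$ and a whole class of models, together with estimation when the common part of the model is nonparametric. Earlier impossibility results under feedback include Chamberlain (2022) for random coefficients and Bonhomme, Dano and Graham (2023) for binary choice. Bonhomme (2025) surveys the area. The classification is in the spirit of Chamberlain (2010), who singles out the logit among static binary models.

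Restricting assignment rather than outcomes goes back to Altonji and Matzkin (2005) and, for exponential families, to Arkhangelsky and Imbens (2024). Their conditioning arguments do not allow unrestricted feedback. Blackwell and Yamauchi (2021) and Zhang (2026) allow dynamic selection but need long panels. Proxy methods for short panels assume completeness (Hu and Shum 2012; Deaner 2018), and Theorem 3.3 gives a setting where completeness is necessary for root-$n$ estimation. Wu, Sun and Xiao (2026) extend de-biased estimation to dynamics and endogeneity while keeping additive fixed effects. Chernozhukov et al. (2026) treat nonseparable outcomes under time homogeneity.

Section 2 gives the model and the estimator, Section 3 gives the classification, and Section 4 concludes. Proofs are in the appendices.

## 2 Estimation

### 2.1 Notation and Definitions

The data are $n$ independent copies of $W=(X_j,D_j,Y_j)_{j=1}^T$, with $T$ fixed. Within a period, the state $X_j$, the dose $D_j$ and the outcome $Y_j$ are realized in that order. The state is a random vector and may include lagged outcomes. The dose lies in an open interval $\mathcal I$.

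The increasing $\sigma$-fields $\mathcal F_j$ describe everything determined before $D_j$, observed or not. They contain $\eta$, any other latent attributes, $X_j$, and all earlier observations.

Write $Z_j=(D_j,X_j)$. Fix a period $t<T$ and abbreviate $Y=Y_t$, $Z=Z_t$ and $Z^+=Z_{t+1}$. Let $\mu$ and $\mu^+$ be the laws of $Z$ and $Z^+$. The forward difference of a function $g$ is
$$\Delta^+g=g(Z)-g(Z^+).$$
Let $\mathcal W$ be the set of $g\in L^2(\mu)$ that are locally absolutely continuous in $d$ with $\partial_dg\in L^2(\mu)$. Norms of random variables are written $\|\cdot\|_s$ and norms of vectors $|\cdot|_s$.

### 2.2 Model

Let $Y_t(d)$ be the outcome when the period-$t$ dose is set to $d$, and let $m(d)=E[Y_t(d)\mid\mathcal F_t]$. This random curve may depend on the unit's type and its whole history. The parameter of interest is the population APD,
$$\tau=E[m'(D_t)].$$

**Assumption 1.**

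1. Given $\mathcal F_j$, the dose $D_j$ has density (1), where the $\lambda_j$ are constants. The statistic $S$ is known and twice continuously differentiable on $\overline{\mathcal I}$. Both $S'$ and $S''$ are bounded, $|S'|$ is bounded away from zero, and $1,S_1,\dots,S_k$ are linearly independent.
2. Each $h(\cdot,x)$ is positive and continuously differentiable on $\mathcal I$, and tends to zero at finite endpoints. The function $r=-\partial_d\log h$ satisfies $E[r(Z_j)^2]<\infty$ for every $j$.
3. $E[Y\mid\mathcal F_t,D_t]=m(D_t)$. The curve $m$ is locally absolutely continuous, and $E[Y^2+m'(D_t)^2]<\infty$.

Part 3 is sequential exogeneity given the latent type. Part 1 says that the only unobserved confounder is the $k$-vector $\eta$.

**Example 1 (Gaussian treatment equation).** Let $D_{i,j}=a_i+b_j+\pi(X_{i,j})+s\,\varepsilon_{i,j}$, where $\varepsilon_{i,j}$ is standard normal given $\mathcal F_j$ and $\pi$ is unknown. Then (1) holds with $S(d)=d$ and $r(d,x)=(d-\pi(x))/s^2$.

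**Example 2 (Logit choice of a dose).** Equation (1) is the continuous logit model with utility $\log h(d,x)+(\eta_i+\lambda_j)\cdot S(d)$. With $S(d)=d$, units differ in the marginal cost of the dose. With $S(d)=(d,d^2)$ they also differ in its curvature, so each unit has its own dispersion of doses.

### 2.3 Forward Differences

In the rest of Section 2, $k=1$ and $S(d)=d$. Any other scalar $S$ reduces to this case. One uses $S(D_j)$ as the dose and $S'(D_t)Y$ as the outcome, and subtracts the observed variable $YS''(D_t)/S'(D_t)$ from the score in (5) below.

Integration by parts (Hudson 1978; Stoker 1986) gives
$$
\tau=E[Y\{r(Z)-\eta-\lambda_t\}],\qquad E[r(Z^+)\mid\mathcal F_{t+1}]=\eta+\lambda_{t+1}. \tag{2}
$$
Since $Y$ is $\mathcal F_{t+1}$-measurable, $r(Z^+)-\lambda_{t+1}$ can stand in for $\eta$, whatever the feedback. Define
$$
\alpha_0=\Delta^+r-(\lambda_t-\lambda_{t+1}),\qquad \mathcal R=\{\Delta^+g-c:\ g\in L^2(\mu),\ c\in\mathbb R\}.
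$$

Learning $r$ requires a nonparametric version of the rank condition of Arellano and Bond (1991). It involves only observed variables.

**Assumption 2 (no unit root).** There are $\bar C<\infty$ and $\kappa>0$ such that $\mu^+\le\bar C\mu$ and
$$\operatorname{sd}\big(E[\Delta^+g\mid Z]\big)\ge\kappa\operatorname{sd}\big(g(Z)\big)\quad\text{for all }g\in L^2(\mu).$$

The assumption holds if the density of $(Z,Z^+)$ relative to $\mu\otimes\mu$ is bounded and bounded away from zero (Appendix A.1).

**Theorem 2.1.** *Let Assumptions 1 and 2 hold with $S(d)=d$, and let $h$ and the $\lambda_j$ be unknown.*

*(a) The variable $\alpha_0$ is the only element of $\mathcal R$ satisfying*
$$E[\alpha_0\,g(Z)]=E[\partial_dg(Z)]\quad\text{for all }g\in\mathcal W. \tag{3}$$
*Moreover $\tau=E[\alpha_0Y]$, so $\tau$ is identified.*

*(b) There is $q_0\in L^2(\mu)$ such that*
$$E[a\{Y-q_0(Z)\}]=0\quad\text{for all }a\in\mathcal R. \tag{4}$$
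*If $\eta$ is bounded, then $q_0\in\mathcal W$.*

Equation (3) is a panel form of score matching (Hyvärinen 2005). Equation (4) is an instrumental-variables regression of $Y$ on $Z$, with forward differences as instruments. Both are integral equations of the second kind, as in Su and Lu (2013). The function $q_0$ has no causal meaning. Its role is to remove the bias from estimating $r$.

There is also a consequence for the estimator of Klosin and Vilgalys. Suppose there are no time effects, $\mu=\mu^+$, and the states and dose–response curves of both periods are $\mathcal F_t$-measurable, with Assumption 1.3 holding in both periods. The two doses are then conditionally independent. Integration by parts shows that $\alpha=-\Delta^+r/2$ is their Riesz representer for a time-invariant dictionary, and that $E[\alpha(Y_{t+1}-Y_t)]$ is the mean of the two periods' APDs. In this static case their estimand is the population APD even if their outcome model is false.

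### 2.4 Two-Stage Estimator

Split the units into a fixed number of folds of equal size. For each fold $\ell$, use the other folds to construct $\hat\alpha_\ell\in\mathcal R$ and $\hat q_\ell\in\mathcal W$. For unit $i$ in fold $\ell$, set
$$
\hat\psi_i=\partial_d\hat q_\ell(Z_i)+\hat\alpha_\ell(Z_i,Z_i^+)\{Y_i-\hat q_\ell(Z_i)\}. \tag{5}
$$
The estimator $\hat\tau$ is the sample mean of the $\hat\psi_i$, and $\hat\Omega$ is their sample variance. The score has the automatic de-biased form of Chernozhukov, Newey and Singh (2022).

One choice of first stage uses a dictionary $b=(b_1,\dots,b_p)^\top$ of functions in $\mathcal W$. On the training folds, with sample mean $\mathbb E_n$, compute
$$
\hat G=\widehat{\operatorname{cov}}(b(Z),\Delta^+b),\qquad \hat M=\mathbb E_n[\partial_db(Z)],\qquad \hat M_Y=\widehat{\operatorname{cov}}(\Delta^+b,Y).
$$
With $\epsilon_n=\log n/\sqrt n$, solve two linear programs of the type of Candès and Tao (2007):
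$$
\hat\rho\in\arg\min\{|\rho|_1:|\hat G\rho-\hat M|_\infty\le\epsilon_n\},\qquad
\hat\beta\in\arg\min\{|\beta|_1:|\hat G^\top\beta-\hat M_Y|_\infty\le\epsilon_n\}. \tag{6}
$$
Then put $\hat\alpha=(\Delta^+b-\mathbb E_n\Delta^+b)^\top\hat\rho$ and $\hat q=\mathbb E_nY+(b-\mathbb E_nb(Z))^\top\hat\beta$.

### 2.5 Asymptotic Normality

**Assumption 3 (moments and rates).** The variables $Y$, $\alpha_0$ and $q_0(Z)$ have finite fourth moments, and $q_0\in\mathcal W$. For each fold,
$$
\|\hat\alpha_\ell-\alpha_0\|_4+\|\hat q_\ell-q_0\|_4+\|\partial_d(\hat q_\ell-q_0)\|_2=o_p(1),\qquad
\|\hat\alpha_\ell-\alpha_0\|_2\,\|\hat q_\ell-q_0\|_2=o_p(n^{-1/2}).
$$

Appendix A.3 gives sparsity and eigenvalue conditions under which (6) satisfies this assumption.

**Theorem 2.2.** *Under Assumptions 1–3 with $S(d)=d$,*
$$\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\hat\Omega\xrightarrow{p}\Omega,$$
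*where $\Omega=\operatorname{var}\big(\partial_dq_0(Z)+\alpha_0\{Y-q_0(Z)\}\big)$.*

## 3 The Number of Fixed Effects

One later dose handles one fixed effect, so it is natural to expect several later doses to handle several. This section shows that feedback prevents this.

### 3.1 Setting

Take $\mathcal I=(0,1)$, binary outcomes and no time effects. Let the treatment rule be *known*:
$$
f(d\mid x,\eta)=\frac{h(d,x)K(d,\eta)}{C_x(\eta)},\qquad C_x(\eta)=\int_0^1h(d,x)K(d,\eta)\,\mathrm dd. \tag{7}
$$
Here $\eta$ lies in a compact metric space $\mathcal A$, $K$ is positive, and $K$ and $\partial_dK$ are continuous on $[0,1]\times\mathcal A$. Normalize $\int h(d,x)\,\mathrm dd=1$. An impossibility result for this model applies to any model that contains it.

Let $\mathcal P$ be the set of laws of $(\eta,W)$ that satisfy (7) and parts 2 and 3 of Assumption 1, with $\mathcal F_j$ generated by $\eta$ and the variables preceding $D_j$. Each such law arises from potential outcomes $Y_t(d)=1\{\varepsilon\le m(d)\}$ with an independent uniform $\varepsilon$.

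Fix a law $\xi$ for the state with $\iint r^2h\,\mathrm dd\,\xi(\mathrm dx)<\infty$, and a law $\pi$ with support $\mathcal A$. Let $P_*\in\mathcal P$ be the law under which $\eta\sim\pi$, each state is an independent draw from $\xi$, and each outcome is an independent fair coin. Call $P_0\in\mathcal P$ *regular* if its density relative to $P_*$ is bounded and bounded away from zero.

Say that $\tau$ is *root-$n$ estimable at $P_0$* if some estimator satisfies $\sqrt n\{\hat\tau_n-\tau(P_n)\}=O_p(1)$ under every sequence $P_n\in\mathcal P$ with $\|\mathrm dP_n/\mathrm dP_0-1\|_\infty\to0$.

**Assumption 4 (rich states).**

1. If $\phi$ is continuous on $[0,1]$ and $\int\phi(d)h(d,x)\,\mathrm dd=0$ for $\xi$-almost every $x$, then $\phi=0$.
2. There are an integer $N$ and constants $c_x>0$ with $h(d,x)\ge c_x\{d(1-d)\}^N$.

One continuous covariate that shifts marginal utility is enough. An example is $h(d,x)\propto d^2(1-d)^2e^{xd}$ with $\xi$ uniform on $[0,1]$.

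### 3.2 Exponential Families

**Theorem 3.1 (Classification).** *In the setting of Section 3.1, let $K(d,\eta)=\exp\{\eta\cdot S(d)\}$, with $S$ as in Assumption 1. Let $\mathcal A\subset\mathbb R^k$ have nonempty interior, and let Assumption 4 hold. For every $T>t$ and every regular $P_0$, the APD is root-$n$ estimable at $P_0$ if and only if $k=1$.*

The proof works backward from the last period. Feedback forces the conditional mean of an influence function, viewed as a function of $\eta$, to be the same whichever state comes next. When $k\ge2$, the only functions of $\eta$ that one dose estimates without bias in every state are the constants. The last period is therefore of no use, and the argument repeats.

In the leading two-parameter case the failure is stronger, and rich states are not needed.

**Theorem 3.2.** *In the model of Section 3.1, let $K(d,\eta)=\exp(\eta_1d+\eta_2d^2)$, where $\mathcal A\subset\mathbb R^2$ has nonempty interior. Let the state take the values $0$ and $1$, each with positive $\xi$-probability, and suppose $h(\cdot,0)\ne h(\cdot,1)$. For every $T>t$ there are $P_+,P_-\in\mathcal P$ that give $W$ the same law and satisfy $\tau(P_+)>0>\tau(P_-)$.*

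Feedback is the cause. Suppose instead that all states are $\mathcal F_1$-measurable, and condition on them and on the data through period $t$. The density of $(D_{t+1},D_{t+2})$, divided by its two factors $h$, is then a Laplace transform evaluated at $(d+\tilde d,\ d^2+\tilde d^2)$. The transformed measure is the conditional law of $\eta$ weighted by $1/(C_{X_{t+1}}C_{X_{t+2}})$. The evaluation points cover an open set, so this law, and hence $\tau$, is identified with $T=t+2$.

### 3.3 General Kernels

Call $K$ *complete* if the functions $K(d,\cdot)$ span a dense subspace of $C(\mathcal A)$. Equivalently, at a given state, the distribution of one dose determines the distribution of $\eta$.

**Theorem 3.3.** *In the setting of Section 3.1, let Assumption 4.1 hold, and let the functions $K(\cdot,\eta)$ be pairwise non-proportional. If $\tau$ is root-$n$ estimable at a regular law for some $T$, then $K$ is complete. If $K$ is complete, then $\tau$ is identified with $T=t+1$.*

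Thus either one later dose identifies the APD, or no number of later doses permits root-$n$ estimation.

## 4 Conclusion

Additive outcome effects and strict exogeneity can both be dropped in a two-period panel if the treatment rule has one additive fixed effect in its score, given the rank and rate conditions of Section 2. Within the exponential families (1), and with rich states, a second fixed effect rules out root-$n$ estimation at every panel length.

The model restricts assignment, so it does not nest the additive outcome model. The results do not cover an unknown or state-dependent statistic $S$, and the estimator is not claimed to be efficient. For general $S$ with $k\ge2$, Theorem 3.1 excludes root-$n$ estimation but leaves identification open.

## Appendix A. Asymptotic Normality

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $f$ be a positive $C^1$ density on $\mathcal I$ that tends to zero at finite endpoints, with $\sigma=-f'/f\in L^2(f)$. If $g$ is locally absolutely continuous and $g,g'\in L^2(f)$, then $\int g'f=\int g\sigma f$.*

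*Proof.* The derivative $(gf)'=(g'-g\sigma)f$ is integrable, so $gf$ has limits at both endpoints. At an infinite endpoint the limit is zero because $gf$ is integrable. At a finite endpoint $a$, the function $\sqrt f$ vanishes and has a square-integrable derivative, so $f(d)\le C|d-a|$. A nonzero limit would give $g^2f=(gf)^2/f\ge c/|d-a|$ near $a$, contradicting $g\in L^2(f)$. ∎

*Part (a).* Apply the lemma conditionally on $\mathcal F_j$, with $\sigma=r-\eta-\lambda_j$. Taking $g=1$ gives $E[r(Z_j)\mid\mathcal F_j]=\eta+\lambda_j$, so $\eta\in L^2$. Taking $g=m$ then gives (2). It follows that
$$E[\alpha_0\mid\mathcal F_{t+1}]=r(Z)-\eta-\lambda_t.$$
Both $Y$ and $g(Z)$ are $\mathcal F_{t+1}$-measurable. Hence $E[\alpha_0Y]=\tau$, and the lemma gives (3).

Suppose two elements of $\mathcal R$ satisfy (3), and write their difference as $\Delta^+g-c$. Since $\mathcal W$ is dense in $L^2(\mu)$, we have $E[\Delta^+g\mid Z]=c$. By Assumption 2, $g$ is constant $\mu$-almost everywhere, and hence $\mu^+$-almost everywhere. So $\Delta^+g=0$ and $c=0$.

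*Part (b).* Assumption 2 gives
$$
|\operatorname{cov}(Y,\Delta^+g)|\le(1+\bar C^{1/2})\operatorname{sd}(Y)\operatorname{sd}(g(Z))\le C\operatorname{sd}(E[\Delta^+g\mid Z]).
$$
The covariance is therefore a well-defined bounded linear functional of the centered variable $E[\Delta^+g\mid Z]-E[\Delta^+g]$. By the Riesz theorem, there is $q_0\in L^2(\mu)$ with $\operatorname{cov}(q_0(Z),\Delta^+g)=\operatorname{cov}(Y,\Delta^+g)$ for all $g$. Choosing its mean to be $EY$ gives (4).

Now suppose $|\eta+\lambda_j|\le\bar\eta$ for $j=t,t+1$. Put $e_j(d)=f_j(d)/h(d,X_j)$, so that $|e_j'|\le\bar\eta e_j$. The residual $R=Y-q_0(Z)$ is $\mathcal F_{t+1}$-measurable, and (4) gives $E[Rg(Z)]=E[Rg(Z^+)]$ for all $g$. Write both sides as integrals over $(d,x)$. The factor $h(d,x)$ cancels, leaving
$$
q_0(d,x)=\frac{E[m(d)e_t(d)\mid X_t=x]-l(x)\,E[R\,e_{t+1}(d)\mid X_{t+1}=x]}{E[e_t(d)\mid X_t=x]}\qquad\mu\text{-a.e.},
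$$
where $l$ is the density of the law of $X_{t+1}$ relative to that of $X_t$. By Fubini's theorem the right side is locally absolutely continuous in $d$, and
$$
|\partial_dq_0(z)|\le E\big[|m'(D_t)|+\bar\eta|m(D_t)|\ \big|\ Z=z\big]+\bar\eta\,\frac{\mathrm d\mu^+}{\mathrm d\mu}(z)\,E\big[|R|\ \big|\ Z^+=z\big]+\bar\eta|q_0(z)|.
$$
Each term is in $L^2(\mu)$, the second because $\mathrm d\mu^+/\mathrm d\mu\le\bar C$. ∎

*The sufficient condition for Assumption 2.* Suppose the density of $(Z,Z^+)$ relative to $\mu\otimes\mu$ lies in $[c_0,\bar C]$ with $c_0>0$. Then $\mu^+\le\bar C\mu$, and the operator $\Pi g=E[g(Z^+)\mid Z]$ is compact on $L^2(\mu)$. If $g=\Pi g+c$, then $g$ is bounded and its essential oscillation satisfies $\operatorname{osc}g\le(1-c_0)\operatorname{osc}g$, so $g$ is constant. Thus $I-\Pi$ is injective modulo constants. By the Fredholm alternative it is bounded below there.

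### A.2 Proof of Theorem 2.2

Write $\psi(q,\alpha)=\partial_dq(Z)+\alpha\{Y-q(Z)\}$. For $q\in\mathcal W$ and $\alpha\in\mathcal R$, equations (3) and (4) give
$$
E\psi(q,\alpha)-\tau=E[(\alpha-\alpha_0)(Y-q)]=-E[(\alpha-\alpha_0)(q-q_0)].
$$
In addition,
$$
\psi(q,\alpha)-\psi(q_0,\alpha_0)=\partial_d(q-q_0)+(\alpha-\alpha_0)(Y-q_0)-\alpha(q-q_0).
$$
Condition on the training folds. By Assumption 3 and Hölder's inequality, $\psi(\hat q_\ell,\hat\alpha_\ell)-\psi(q_0,\alpha_0)$ has mean $o_p(n^{-1/2})$ and second moment $o_p(1)$. By Chebyshev's inequality, its average over fold $\ell$ is $o_p(n^{-1/2})$.

So $\hat\tau$ equals the sample mean of $\psi(q_0,\alpha_0)$ up to $o_p(n^{-1/2})$, and the central limit theorem applies. The second-moment bound and the law of large numbers give $\hat\Omega\to\Omega$ in probability. ∎

### A.3 Primitive Conditions for Assumption 3

**Lemma A.2.** *Let Assumptions 1 and 2 hold with $S(d)=d$ and $q_0\in\mathcal W$. Suppose that, uniformly in $n$:*

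1. *$\log p=O(\log n)$. The variables $Y$, $b_j(Z)$, $b_j(Z^+)$ and $\partial_db_j(Z)$ have bounded sub-Gaussian norms. The eigenvalues of $\operatorname{var}b(Z)$ are bounded and bounded away from zero.*
2. *For some $c>0$, $\operatorname{cov}(g(Z),g(Z^+))\le(1-c)\operatorname{var}g(Z)$ for all $g$ in the span of $b$.*
3. *There are $\bar\rho$, $\bar\beta$ and $s\in(0,1)$ with $\sum_j(|\bar\rho_j|^s+|\bar\beta_j|^s)\le C$. After centering, the errors $r-b^\top\bar\rho$ and $q_0-b^\top\bar\beta$ are $O(n^{-1/2})$ in $L^2(\mu)$ and $o(1)$ in $L^4(\mu)$. Also $\|\partial_d(q_0-b^\top\bar\beta)\|_2\to0$.*

*Then the estimators based on (6) satisfy Assumption 3.*

*Proof.* The fourth moments are finite by conditions 1 and 3. Let $G$, $M$ and $M_Y$ be the population moments. Equations (3) and (4) give
$$|G\bar\rho-M|_\infty+|G^\top\bar\beta-M_Y|_\infty=O(n^{-1/2}).$$
By Bernstein's inequality, all entries of $\hat G-G$, $\hat M-M$ and $\hat M_Y-M_Y$ are uniformly $o_p(\epsilon_n)$. Since $|\bar\rho|_1$ is bounded, $\bar\rho$ is feasible in (6) with probability tending to one. With probability tending to one, therefore, $|\hat\rho|_1\le|\bar\rho|_1$ and $v=\hat\rho-\bar\rho$ satisfies $|Gv|_\infty\le3\epsilon_n$.

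Let $J=\{j:|\bar\rho_j|>\epsilon_n\}$. Then $|J|\le C\epsilon_n^{-s}$ and $|\bar\rho_{J^c}|_1\le C\epsilon_n^{1-s}$. The inequality $|\hat\rho|_1\le|\bar\rho|_1$ gives
$$|v|_1\le2|v_J|_1+2|\bar\rho_{J^c}|_1\le C\epsilon_n^{-s/2}|v|_2+C\epsilon_n^{1-s}.$$
Conditions 1 and 2 give $c'|v|_2^2\le v^\top Gv\le3\epsilon_n|v|_1$ for some $c'>0$. Hence $|v|_2\le C\epsilon_n^{1-s/2}$ and $|v|_1\le C\epsilon_n^{1-s}$. The same argument applies to $\hat\beta$.

The $\ell_1$ bounds give consistency in $L^4$ and consistency of the derivative. The sample centerings contribute $O_p(\epsilon_n)$, so the $\ell_2$ bounds give $L^2$ errors of order $\epsilon_n^{1-s/2}$. Their product is $O_p(\epsilon_n^{2-s})=o_p(n^{-1/2})$. ∎

## Appendix B. Proofs for Section 3

Write $H_j=(X_1,D_1,Y_1,\dots,X_j,D_j,Y_j)$. Let $Q$ be the law of $W$ under which periods are independent, $X_j\sim\xi$, $D_j\sim h(\cdot,X_j)$, and $Y_j$ is a fair coin. The density of $P_*$ relative to $\pi\otimes Q$ is $\prod_jK(D_j,\eta)/C_{X_j}(\eta)$, which is bounded and bounded away from zero. By Lemma A.1, every $P\in\mathcal P$ satisfies
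$$
\tau(P)=E_P[Y_t\,\sigma],\qquad\sigma=r(Z_t)-\partial_d\log K(D_t,\eta). \tag{8}
$$

### B.1 The Backward Recursion

Let $\mathcal U$ be a closed subspace of $C(\mathcal A)$ that contains the constants. Call it *stable* if it contains every $V\in C(\mathcal A)$ with the following property: for $\xi$-almost every $x$, there is a $\mathcal U$-valued function $U_x(d)$, Bochner integrable against $h(d,x)\,\mathrm dd$, such that
$$
C_xV=\int_0^1U_x(d)\,K(d,\cdot)\,h(d,x)\,\mathrm dd. \tag{9}
$$

**Lemma B.1.** *If $\tau$ is root-$n$ estimable at a regular $P_0$, then every stable subspace contains $\partial_d\log K(d,\cdot)$ for all $d$.*

*Proof. Step 1: perturbations.* Let $\mathcal G$ be the linear space of functions
$$
g=(2Y_t-1)\,\gamma(H_{t-1},X_t,D_t,\eta)+\sum_{j>t}g_j(H_{j-1},X_j,\eta).
$$
Here $\gamma$ is bounded with a bounded continuous derivative in $D_t$. Each $g_j$ is bounded and integrates to zero over $X_j\sim\xi$.

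For small $\delta$, the measure $P_0+\delta gP_*$ is a probability law. It satisfies (7), which is a linear restriction on measures, because for each $j$ every term of $g$ is either $\mathcal F_j$-measurable or has $P_*$-mean zero given $(\mathcal F_j,D_j)$. Its curve $m$ is that of $P_0$ plus $\delta\gamma l/2$, where $l$ is the bounded density of $P_*$ relative to $P_0$ on $\mathcal F_t$. So it belongs to $\mathcal P$. By (8), its APD is $\tau(P_0)+\delta\dot\tau(g)$, where $\dot\tau(g)=E_*[\gamma\sigma]/2$.

*Step 2: an influence function exists.* This step follows van der Vaart (1991). Suppose there is no constant $C$ with $|\dot\tau(g)|\le C\|E_*[g\mid W]\|_2$ on $\mathcal G$. Then we can choose $g^{(n)}\in\mathcal G$ with $\|E_*[g^{(n)}\mid W]\|_2\le1$ and $\dot\tau(g^{(n)})\to\infty$. By repeating terms of the sequence, we can also arrange $\|g^{(n)}\|_\infty=o(\sqrt n)$.

Put $P_n=P_0+n^{-1/2}g^{(n)}P_*$. The $\chi^2$ divergence between the laws of $W$ under $P_n$ and $P_0$ is $O(1/n)$. The likelihood ratio of the whole sample thus has a bounded second moment, which gives contiguity. Hence $\sqrt n\{\hat\tau_n-\tau(P_0)\}$ is tight under $P_n$. So is $\sqrt n\{\hat\tau_n-\tau(P_n)\}$, by assumption. Their difference is $\dot\tau(g^{(n)})\to\infty$, a contradiction.

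By the Riesz theorem, there is therefore $w\in L^2(Q)$ with
$$E_*[w(W)\,g]=\dot\tau(g)\quad\text{for all }g\in\mathcal G. \tag{10}$$

*Step 3: induction.* Define $C(\mathcal A)$-valued functions by $V_T=w$, viewed as constant in $\eta$, and
$$
\bar V_j(H_{j-1},x)=\frac1{C_x}\int_0^1\Big\{\frac12\sum_{y=0}^1V_j(H_{j-1},x,d,y)\Big\}K(d,\cdot)h(d,x)\,\mathrm dd,\qquad
V_{j-1}=\int\bar V_j\,\xi(\mathrm dx).
$$
These are Bochner integrable under $Q$, because $K/C_x$ is bounded. Evaluated at $\eta$, they are versions of $E_*[w\mid H_{j-1},X_j,\eta]$ and $E_*[w\mid H_{j-1},\eta]$.

For $j>t$, equation (10) makes $w$ orthogonal to every $g_j$, so these two conditional means agree almost surely. Both are continuous in $\eta$, and $\pi$ has full support. Therefore $\bar V_j(H_{j-1},x)=V_{j-1}(H_{j-1})$ in $C(\mathcal A)$ for almost every $(H_{j-1},x)$.

Let $\mathcal U$ be stable. If $V_j\in\mathcal U$ almost surely, the last equality is (9), so $V_{j-1}\in\mathcal U$ almost surely. Since $V_T\in\mathcal U$, we obtain $V_t\in\mathcal U$ almost surely.

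Finally, the admissible $\gamma$ are dense in $L^2$. So (10) gives, for almost every $(H_{t-1},x,d)$,
$$V_t(H_{t-1},x,d,1)-V_t(H_{t-1},x,d,0)=r(d,x)-\partial_d\log K(d,\cdot).$$
Thus $\partial_d\log K(d,\cdot)\in\mathcal U$ for almost every $d$, and by continuity for every $d$. ∎

### B.2 Proof of Theorem 3.1

Suppose $k=1$, and put $\tilde r=r/S'+S''/(S')^2$. Lemma A.1 with $g=1/S'$ gives $E[\tilde r(Z^+)\mid\mathcal F_{t+1}]=\eta$. By (8), the variable
$$Y\{r(Z)-S'(D_t)\,\tilde r(Z^+)\}$$
is unbiased for $\tau$ throughout $\mathcal P$. Its variance is bounded over laws whose densities relative to $P_*$ share a common bound. Its sample mean is the required estimator.

Suppose $k\ge2$. The function $\partial_d\log K(d,\eta)=\eta\cdot S'(d)$ is not constant in $\eta$. By Lemma B.1, it is enough to prove the following.

**Lemma B.2.** *Under the conditions of Theorem 3.1 with $k\ge2$, the space of constant functions is stable.*

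The proof uses two classical facts (see Rosenblum and Rovnyak 1994, Chapter 6).

- **Krein's theorem.** Suppose a nonzero entire function $v$ is a ratio of bounded analytic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $v$ has exponential type, and its type is $\max_\pm\limsup_{y\to\infty}y^{-1}\log|v(\pm y)|$.
- **Phragmén–Lindelöf.** An entire function of exponential type zero that is bounded on a line is constant.

*Proof.* Let $V$ satisfy (9) with scalar functions $u_x(d)$, for all $x$ in a set $\mathcal X_0$ of full measure. That is, $C_xV=\Phi_x$ on $\mathcal A$, where
$$\Phi_x(\eta)=\int_0^1u_x(d)\,e^{\eta\cdot S(d)}h(d,x)\,\mathrm dd.$$

*Step 1: $V$ is entire.* The functions $C_x$ and $\Phi_x$ are entire on $\mathbb C^k$. For $x,\tilde x\in\mathcal X_0$, the identity $\Phi_xC_{\tilde x}=\Phi_{\tilde x}C_x$ holds on an open subset of $\mathbb R^k$, and hence everywhere. For each $\zeta\in\mathbb C^k$, apply Assumption 4.1 to the real and imaginary parts of $e^{\zeta\cdot S}$. This gives some $x\in\mathcal X_0$ with $C_x(\zeta)\ne0$. The ratios $\Phi_x/C_x$ therefore patch together into one entire function that extends $V$.

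From here on, fix one $x\in\mathcal X_0$ and write $\Phi$, $u$ and $h$ without it.

*Step 2: $V$ grows polynomially on $\mathbb R^k$.* For real $\eta$, let $M(\eta)=\max_d\eta\cdot S(d)$. Then $|\Phi(\eta)|\le e^{M(\eta)}\int|u|h$. Since $S$ is Lipschitz, $\eta\cdot S\ge M(\eta)-1$ on an interval of length at least $c/(1+|\eta|)$. Assumption 4.2 then gives $C_x(\eta)\ge c'e^{M(\eta)}(1+|\eta|)^{-N-1}$. Hence
$$|V(\eta)|\le C(1+|\eta|)^{N+1}\qquad(\eta\in\mathbb R^k).$$

*Step 3: $V$ is a polynomial.* Fix $\theta\in\mathbb R^k$ and let $v(z)=V(z\theta)$. In $\operatorname{Re}z>0$, $v$ is the ratio of the bounded functions $\Phi(z\theta)e^{-zM(\theta)}$ and $C_x(z\theta)e^{-zM(\theta)}$. Replacing $\theta$ by $-\theta$ handles the other half-plane. By Krein's theorem and Step 2, $v$ has exponential type zero.

Subtract from $v$ its Taylor polynomial of degree $N$, and divide by $z^{N+1}$. The result is entire, has type zero, and is bounded on the real line. It is therefore constant, so $v$ is a polynomial of degree at most $N+1$. As this holds for every real $\theta$, all homogeneous Taylor terms of $V$ of higher degree vanish.

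*Step 4: $V$ is constant.* Evaluate $C_xV=\Phi$ at imaginary arguments and apply Fourier inversion. For every $\varphi\in C_c^\infty(\mathbb R^k)$,
$$
\int_0^1\big(V(\partial)\varphi\big)(S(d))\,h(d)\,\mathrm dd=\int_0^1\varphi(S(d))\,u(d)h(d)\,\mathrm dd. \tag{11}
$$
Suppose $V$ has degree $\nu\ge1$, with leading homogeneous part $V_\nu$. Fix $d_0\in(0,1)$. Since $S'$ does not vanish on $[0,1]$, the point $S(d_0)$ has finitely many preimages $d_0,\dots,d_J$.

Apply (11) to $y\mapsto\varphi((y-S(d_0))/\epsilon)$ and multiply by $\epsilon^{\nu-1}$. Both integrands vanish outside $O(\epsilon)$-neighborhoods of the $d_j$, so the right side tends to zero as $\epsilon\to0$. On the left, substitute $d=d_j+\epsilon s$ near each $d_j$. Terms of lower degree vanish in the limit, which leaves
$$
\sum_{j=0}^Jh(d_j)\int_{\mathbb R}\big(V_\nu(\partial)\varphi\big)(sS'(d_j))\,\mathrm ds=0.
$$
Preimages at $0$ or $1$ contribute nothing, because $h$ vanishes there.

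Thus $V_\nu(\partial)$ annihilates a nonnegative combination of Lebesgue measures on the lines $\mathbb RS'(d_j)$. The Fourier transform of that combination is a nonnegative combination of Lebesgue measures on the hyperplanes $S'(d_j)^\perp$, with positive weight for $j=0$. Its product with $V_\nu$ is zero, so $V_\nu$ vanishes on $S'(d_0)^\perp$.

The line spanned by $S'(d_0)$ varies continuously with $d_0$. It is not constant, because $k\ge2$ and $1,S_1,\dots,S_k$ are linearly independent. So $V_\nu$ vanishes on infinitely many hyperplanes. Each gives a distinct linear factor of $V_\nu$, which is impossible. ∎

### B.3 Proof of Theorem 3.2

Take $\xi$ uniform on $\{0,1\}$ in the definition of $Q$. Write $\partial_1,\partial_2$ for derivatives in $\eta$. Put $e_x(d,\eta)=K(d,\eta)/C_x(\eta)$, and let $\bar d_x=\partial_1\log C_x$ be the mean dose.

If $\bar d_0=\bar d_1$ on an open set, uniqueness of Laplace transforms in $\eta_1$ would give $h(\cdot,0)=h(\cdot,1)$. So there is an open ball $B\subset\mathcal A$ on which $\bar d_0\ne\bar d_1$.

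Both $K$ and $C_x$ are annihilated by $\partial_2-\partial_1^2$. Hence $L_xe_x=0$, where $L_x$ and its formal adjoint are
$$
L_x=\partial_2-\partial_1^2-2\bar d_x\partial_1,\qquad L_x^*\chi=-\partial_2\chi-\partial_1^2\chi+2\partial_1(\bar d_x\chi).
$$

Two identities drive the construction. The first solves an underdetermined equation by differentiation alone, in the manner of Gromov (1986). For a smooth vector field $v=(v_1,v_2)$ on $B$,
$$
\operatorname{div}v=L_0^*\chi_0+L_1^*\chi_1,\qquad
\chi_1=\frac{v_1+2\bar d_0v_2-\partial_1v_2}{2(\bar d_1-\bar d_0)},\quad\chi_0=-\chi_1-v_2. \tag{12}
$$
This follows from $(L_1^*-L_0^*)\chi=2\partial_1\{(\bar d_1-\bar d_0)\chi\}$. The second identity follows from $L_xe_x=0$:
$$
e_xL_x^*\chi=\operatorname{div}\big(\chi\,\partial_1e_x-e_x\partial_1\chi+2\bar d_xe_x\chi,\ -e_x\chi\big). \tag{13}
$$
Neither operation enlarges supports.

Choose a nonzero $\omega\ge0$ in $C_c^\infty(B)$, and set
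$$\phi_t(H_t,\eta)=(2Y_t-1)\,\partial_1\omega(\eta).$$
This is a divergence in $\eta$. Suppose $\phi_{j-1}(H_{j-1},\cdot)$ is the divergence of a smooth field supported in $\operatorname{supp}\omega$. Split it as in (12), and define
$$\phi_j(H_j,\eta)=2\,e_{X_j}(D_j,\eta)\,L_{X_j}^*\chi_{X_j}.$$
By (13), $\phi_j$ is again such a divergence. At each step, every $\eta$-derivative of the field is bounded uniformly over histories. Integrating $\phi_j$ over period $j$ under $Q$ gives $\phi_{j-1}$, and averaging $\phi_t$ over $Y_t$ gives zero.

For small $\epsilon>0$, let $P_\pm$ have density
$$
|B|^{-1}\prod_{j=1}^Te_{X_j}(D_j,\eta)\ \pm\ \epsilon\,\phi_T
$$
relative to the product of Lebesgue measure on $B$ and $Q$. The density is positive because $\phi_T$ is bounded. Three things remain to be checked.

*The laws belong to $\mathcal P$.* The joint law of $\eta$ and all variables through $D_t$ does not depend on $\epsilon$. For $j>t$, the density of the variables through $D_j$ is $e_{X_j}(D_j,\eta)$ times a function free of $D_j$. So (7) holds in every period. The conditional mean of $Y_t$ is
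$$\frac12\Big(1\pm\frac{\epsilon|B|\,\partial_1\omega(\eta)}{\prod_{j\le t}e_{X_j}(D_j,\eta)}\Big),$$
which has a bounded derivative in $D_t$.

*The observed laws agree.* Since $\phi_T$ is the divergence of a compactly supported field, $\int\phi_T\,\mathrm d\eta=0$ for every history.

*The effects have opposite signs.* Here $\sigma=r(Z_t)-\eta_1-2\eta_2D_t$, so $\int\sigma\,\partial_1\omega\,\mathrm d\eta=\int\omega$. The APD is zero when $\epsilon=0$. By (8), $\tau(P_\pm)=\pm\frac\epsilon2\int\omega$. ∎

### B.4 Proof of Theorem 3.3

Let $\mathcal K$ be the closed span of the functions $K(d,\cdot)$ in $C(\mathcal A)$, and let
$$\mathcal U=\{V\in C(\mathcal A):V\mathcal K\subset\mathcal K\}.$$
This is a closed algebra that contains the constants.

To see that $\mathcal U$ is stable, let $V$ satisfy (9). Then $C_xV\in\mathcal K$ for almost every $x$. Take any finite signed measure $\varrho$ that annihilates $\mathcal K$, and put $\phi(d)=\int V(\eta)K(d,\eta)\,\varrho(\mathrm d\eta)$. This function is continuous, and
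$$\int\phi(d)h(d,x)\,\mathrm dd=\int C_xV\,\mathrm d\varrho=0$$
for almost every $x$. Assumption 4.1 gives $\phi=0$. By the Hahn–Banach theorem, $VK(d,\cdot)\in\mathcal K$ for every $d$. So $V\in\mathcal U$.

If $\tau$ is root-$n$ estimable, Lemma B.1 places every $\partial_d\log K(d,\cdot)$ in $\mathcal U$. These functions separate the points of $\mathcal A$, because the $K(\cdot,\eta)$ are pairwise non-proportional. By the Stone–Weierstrass theorem, $\mathcal U=C(\mathcal A)$. Since $K(0,\cdot)$ is positive, $\mathcal K\supset K(0,\cdot)\,C(\mathcal A)=C(\mathcal A)$. Thus $K$ is complete.

For the second claim, suppose $K$ is complete. The density of $D_{t+1}$ given $H_t$ and $X_{t+1}=x$ is
$$h(d,x)\int K(d,\eta)\,C_x(\eta)^{-1}P(\mathrm d\eta\mid H_t,X_{t+1}=x).$$
By completeness, it determines the conditional law of $\eta$. The joint law of $(\eta,H_t)$ is therefore identified, and by (8) so is $\tau$. ∎
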